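# Random Smoothing Limits Zeroth-Order Acceleration: A Near-Tight Trade-off Between Queries and Error Floor in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box reductions for zeroth-order (ZO) optimization call a solver that shrinks the optimality gap by a constant factor, down to an error floor set by the smoothing parameter $\mu$. For the accelerated solver used by Gu et al. (2021), this floor grows with the condition number $\kappa$. We prove that such growth is unavoidable for averages of $n$ strongly convex, $L$-smooth functions on $\mathbb R^d$ in the following model. Exact values are available at points displaced by a fresh random vector of scale at least $\mu$. Values at any other point carry Gaussian noise of standard deviation $L\mu^2/\sqrt d$.

Every solver in this model that uses $\mathcal C\le d^2/\mathrm{polylog}(d\kappa)$ values has floor $\tilde\Omega(L\mu^2d\kappa/\mathcal C)$. A variance-reduced method attains $O(L\mu^2(1+d\kappa/\mathcal C))$ whenever $\mathcal C\ge1000d(n+\sqrt{n\kappa})$. The lower bound also applies to unrestricted queries with Gaussian noise of level $\nu$, where it shows that error $\epsilon$ requires $\tilde\Omega(\min\{d^2,d^{3/2}\kappa\nu/\epsilon\})$ values.

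**Keywords:** zeroth-order optimization, lower bounds, smoothing parameter, acceleration, black-box reduction

## 1. Introduction

ZO methods minimize a function from its values alone. Their main cost is the number of values they request. A second concern is the smoothing parameter $\mu$, the scale on which they probe the function. Limited precision prevents $\mu$ from being arbitrarily small, while a large $\mu$ leaves an error floor.

Gu et al. (2021) describe a solver by these two quantities, its cost and its floor, and build reductions on that description. Their accelerated solver, ZO-Varag, costs $O(d\sqrt{n\kappa})$ when $n\le\kappa$, but its floor carries a factor $\sqrt{\kappa/n}$. Their Section 5.5 points out the consequence: the convex reduction drives $\kappa$ up to order $1/\epsilon$, which forces a much smaller smoothing parameter. We ask whether a better solver could avoid this factor.

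The usual explanation for the fragility of acceleration is that an adversary can make errors accumulate. That explanation does not apply to random smoothing, which gives unbiased gradients of a smooth convex function. Quadratic hard instances do not settle the question either. Symmetric differences of a quadratic are exact at every radius, and long steps make evaluation noise negligible.

We construct a convex function with random fluctuations at every scale, confined to a hidden subspace. A longer step increases these fluctuations faster than it increases the signal. The directions that avoid them take about $d^2$ values to learn.

**Table 1:** Cost and error floor for $n\le\kappa$. The first row uses coordinate step $\mu/\sqrt d$, the typical coordinate of a random displacement of length $\mu$. Its constant $Z$ bounds the expected distance of the iterates from the minimizer. The lower bounds hold in the model of Section 3.2, and the first of them assumes $\sqrt{n\kappa}\le d/\mathrm{polylog}(d\kappa)$.

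| Algorithm | Function values | Error floor |
|---|---|---|
| ZO-Varag (Gu et al., Remark 3) | $O(d\sqrt{n\kappa})$ | $O(\sqrt{\kappa/n}\,(L\mu^2+LZ\mu))$ |
| Algorithm 2 | $O(d\sqrt{n\kappa})$ | $O(\sqrt{\kappa/n}\,L\mu^2)$ |
| Any algorithm | if $O(d\sqrt{n\kappa})$ | then $\tilde\Omega(\sqrt{\kappa/n}\,L\mu^2)$ |
| Algorithm 2 | $O(d\kappa)$ | $O(L\mu^2)$ |
| Any algorithm | needs $\tilde\Omega(d\min\{\kappa,d\})$ | to reach $O(L\mu^2)$ |

**Contributions.**

1. We prove that cost times floor is $\tilde\Omega(d\kappa L\mu^2)$ for all randomized adaptive algorithms in our model, for costs up to $d^2/\mathrm{polylog}(d\kappa)$. This is the main result.
2. We deduce a lower bound for the standard noisy-value model that is linear in both $\kappa$ and the noise level, up to the same cap.
3. We give a matching algorithm, assembled from known tools. In high dimension this determines, up to logarithms, the largest smoothing parameter that preserves the accelerated rate for convex problems.

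Some restriction on queries is necessary, since unrestricted exact values give gradients to any precision. The estimators of Gu et al. evaluate at undisplaced points. Our lower bound therefore applies to their algorithms when evaluations are noisy, but not when all evaluations are exact.

## 2. Related Work

**Reductions and inexact acceleration.** The convex reduction of Gu et al. adapts that of Allen-Zhu and Hazan (2016), and ZO-Varag is due to Chen et al. (2020). Devolder et al. (2014) proved that acceleration must accumulate the errors of an adversarial first-order oracle. Our trade-off has a similar form, but every answer in our model is exact or has independent mean-zero noise.

**ZO lower bounds.** For unrestricted exact values, Dorn et al. (2026) prove $\Omega(d\min\{d,\sqrt\kappa\})$. For noise of level $\nu$, Shamir (2013) gives order $d^2\nu^2/\epsilon^2$ on well-conditioned problems. This is at most $d$ when $\nu\le\epsilon/\sqrt d$, whereas our bound reaches $\tilde\Omega(d\min\{d,\kappa\})$ in that range.

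Following Risteski and Li (2016), Pasechnyuk-Vilensky et al. (2023) show that adversarial noise above roughly $\epsilon/\sqrt{d\kappa}+\epsilon/d$ defeats polynomial budgets. We find that independent noise starts to obstruct acceleration at $\epsilon/\sqrt{d\kappa}$. Hiding a linear map and bounding Fisher information are also ideas in the bandit lower bound of Rajaraman (2026). Our multiscale interpolation is a form of chaining, and it uses the shifted-grid device of Chan (1998).

**Upper-bound tools.** Algorithm 2 is Katyusha (Allen-Zhu, 2017) with noisy component gradients. Kulunchakov and Mairal (2020) established the noise tolerance of such methods. Our estimator combines least squares, a control variate as in Hanzely et al. (2018), and the concentration argument of Shamir (2017).

## 3. Preliminaries

We minimize
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,\quad d\ge2,$$
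with minimizer $x^*$ and minimum $f^*$. The letter $C$ denotes absolute constants that may change from line to line.

### 3.1 Assumptions

**A1.** Each $f_i$ is $L$-smooth and $\gamma$-strongly convex, with $\kappa=L/\gamma\ge2$.

**A2.** Each $f_i$ is $L$-smooth and convex, and $\|x^*\|\le R$.

We write $\Lambda=\ln(d\kappa)$, and tildes hide powers of $\Lambda$. Under A2, $\bar\kappa=LR^2/\epsilon$ takes the place of $\kappa$.

### 3.2 ZO Queries

**Definition 1.** A *$\mu$-algorithm* is a randomized adaptive algorithm with unlimited computation and two kinds of query.

- **Smoothed query.** It chooses $i$, centers $x,x'$ and a radius $r\ge\mu$. The oracle then draws a fresh direction $u$ and returns $u$ with the exact values $f_i(x\pm ru)$ and $f_i(x'\pm ru)$. The algorithm decides whether $u$ is uniform on the unit sphere or $\mathcal N(0,I/d)$.
- **Noisy query.** It chooses $i$ and $x$ and receives $f_i(x)+\nu\zeta$, where $\zeta\sim\mathcal N(0,1)$ is fresh and $\nu=L\mu^2/\sqrt d$.

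Its cost is the worst-case number of values received. A smoothed query with $x=x'$ costs two.

The two centers let an iterate and a snapshot share a direction, as in SVRG. They may be arbitrarily close, so directional derivatives at a displaced point are also available to any precision.

**Definition 2** (ZOOD property of Gu et al., with contraction factor $1/4$). An algorithm has *ZO objective decrease with floor $\delta\ge0$* if, on every instance satisfying A1 and from every start $x_0$, its output satisfies
$$\mathbb E[f(\hat x)-f^*-\delta]\le\tfrac14[f(x_0)-f^*-\delta].$$

## 4. Lower Bounds for Smoothed and Noisy Queries

**Theorem 1.** *There are absolute constants $C_0,d_0$ with the following property. Let $d\ge d_0$, $n\ge1$, $\kappa\ge2$ and $\mu,\Delta>0$. For every $\mu$-algorithm of cost at most $Q$, where*
$$1\le Q\le\Lambda^{-C_0}\min\left\{d^2,\ \frac{d\kappa L\mu^2}{\Delta}\right\},\tag{1}$$
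*there is an instance satisfying A1 such that $f(0)-f^*\le\Delta$ and*
$$\Pr[f(\hat x)-f^*\ge\Delta/2]\ge0.9.$$

The proof is in Appendix A. Its instance contains a small linear term $-\langle b,x\rangle$ that the algorithm must estimate. It is strongly curved on the row space of a hidden matrix $G$, which leaves room for random fluctuations without loss of convexity. Over distance $r$ the fluctuations have size about $Lr^2/\sqrt d$, while the linear term typically changes by $\|b\|r/\sqrt d$. The proof shows that $Q$ values expose only $\tilde O(Q/d)$ directions that escape the fluctuations. In the remaining directions, no arrangement of queries measures $b$ much better than steps of length $\mu$.

Taking $\mu^2=\sqrt d\,\nu/L$ and $\Delta=4\epsilon$ gives a statement with no restriction on query points.

**Corollary 1.** *Let $d\ge d_0$, and let every value carry independent $\mathcal N(0,\nu^2)$ noise. Under A1, reaching expected error $\epsilon$ from initial gap at most $4\epsilon$ requires $\tilde\Omega(\min\{d^2,d^{3/2}\kappa\nu/\epsilon\})$ values.*

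With smoothed queries alone, a floor of order $L\mu^2$ persists even for exponential budgets.

**Theorem 2.** *There is an absolute $c_1>0$ such that, for every $\mu$-algorithm of cost at most $2^{d-1}$ that makes only smoothed queries, some instance satisfying A1 has $f(0)-f^*\le L\mu^2$ and $\mathbb Ef(\hat x)-f^*\ge c_1L\mu^2$.*

## 5. A Matching Algorithm and Its Use in Reductions

### 5.1 Gradient Estimation

Let $u\sim\mathcal N(0,I/d)$, $F_i(x)=\mathbb Ef_i(x+\mu u)$ and $F=\frac1n\sum_iF_i$. Write $q(u)$ for the observed value of
$$\frac{f_i(x+\mu u)-f_i(x-\mu u)}{2\mu}.$$
It may come from one smoothed query, or from two noisy queries with noise level at most $L\mu^2/\sqrt d$.

> **Algorithm 1** (estimate of $\nabla F_i(x)$)
>
> 1. Observe $q(u_l)$ for independent directions $u_1,\dots,u_{5d}$.
> 2. Let $a$ minimize $\sum_{l\le4d}(q(u_l)-\langle a,u_l\rangle)^2$.
> 3. Return $a+\sum_{l>4d}(q(u_l)-\langle a,u_l\rangle)u_l$.

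**Lemma 1.** *If $f_i$ is $L$-smooth, Algorithm 1 uses $10d$ values, is unbiased for $\nabla F_i(x)$, and has mean squared error at most $CL^2\mu^2$.*

### 5.2 An Accelerated Solver

Let $\hat g_i(x)$ be the average of $B$ fresh runs of Algorithm 1.

> **Algorithm 2.** Input: start $x_0$ and batch size $B$.
>
> Set $\theta=\min\{1/2,\sqrt{n/\kappa}\}$ and $w=y=z=x_0$. Repeat for $S=\lceil24/\theta\rceil$ epochs:
>
> 1. Store $a_i=\hat g_i(w)$ for all $i$, and their mean $\bar a$.
> 2. Do $n$ times: set $x=\theta z+\frac12w+(\frac12-\theta)y$, draw $i$ uniformly, and update
> $$v=\hat g_i(x)-a_i+\bar a,\qquad z\leftarrow z-\frac{v}{5L\theta},\qquad y\leftarrow x-\frac v{5L}.$$
> 3. Set $w$ to the mean of this epoch's $n$ iterates $y$.
>
> Output the mean of all $nS$ iterates $y$.

**Theorem 3.** *Under A1, for every $\mathcal C\ge1000d(n+\sqrt{n\kappa})$ there is a $B$ for which Algorithm 2 has cost at most $\mathcal C$ and satisfies ZOOD with floor $CL\mu^2(1+d\kappa/\mathcal C)$.*

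**Corollary 2.** *Let $d\ge d_0$ and $1000d(n+\sqrt{n\kappa})\le\mathcal C\le d^2\Lambda^{-C_0}/2$. The smallest ZOOD floor attainable at cost $\mathcal C$ with smoothed queries is*
$$\tilde\Theta\big(L\mu^2(1+d\kappa/\mathcal C)\big).$$
*If also $\mathcal C\le d\kappa$, the same holds with noisy queries or with both kinds.*

At the accelerated cost, with $n\le\kappa$, this floor is $\tilde\Theta(\sqrt{\kappa/n}\,L\mu^2)$. It contains the same factor $\sqrt{\kappa/n}$ that appears for ZO-Varag.

### 5.3 The Choice of the Smoothing Parameter

**Corollary 3.** *Assume A2, $d\ge d_0$ and $\bar\kappa=LR^2/\epsilon\ge100$.*

*(a) If $L\mu^2\le\epsilon/C$ for a large enough $C$, the reduction AdaptRdct-C of Gu et al., run with Algorithm 2, reaches expected error $\epsilon$ at cost*
$$O\left(nd\log\bar\kappa+d\sqrt{n\bar\kappa}+\frac{dL^2R^2\mu^2}{\epsilon^2}\right).$$

*(b) Every $\mu$-algorithm that guarantees expected error $\epsilon$ has cost $\tilde\Omega(\min\{d^2,dL^2R^2\mu^2/\epsilon^2\})$.*

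Suppose that $n\le\bar\kappa$ and $\sqrt{n\bar\kappa}\le d/\mathrm{polylog}(d\bar\kappa)$. Then the largest smoothing parameter compatible with cost $\tilde O(d\sqrt{n\bar\kappa})$ is
$$\mu=\tilde\Theta\left(\frac{n^{1/4}\epsilon^{3/4}}{L^{3/4}R^{1/2}}\right).$$
For $L=R=1$, this displaces each coordinate by about $n^{1/4}\epsilon^{3/4}/\sqrt d$. The corresponding step in Table 1 of Gu et al. is $n^{1/2}\epsilon^{3/2}/\sqrt d$.

## 6. Conclusion

For smoothed queries, we have determined the error floor up to logarithms at every cost between the accelerated rate and about $d^2$. Until it reaches $L\mu^2$, the floor is inversely proportional to the cost, so saving queries through acceleration raises it by the same factor. We leave open the trade-off beyond $d^2$ values, and the case of algorithms that see only exact differences taken at undisplaced base points.

## Appendix

Appendix A proves Theorem 1 and Appendix B proves Theorem 2. Appendix C proves Lemma 1 and Theorem 3. Appendix D proves Corollaries 2 and 3.

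## Appendix A. Proof of Theorem 1

All components will be equal to one function $f$. Replacing $f$ by $f(\mu\,\cdot)/(L\mu^2)$, we assume $L=\mu=1$. Then $\gamma=1/\kappa$ and $\nu=d^{-1/2}$, and (1) gives $\Delta\le d\kappa$. We take $d_0$ large and absorb constants into powers of $\Lambda$. No constant $C$ depends on $C_0$, which is chosen last.

### A.1 The Instance

**Lemma 2.** *For $p\ge2$ there are $p+1$ translates of the unit grid in $\mathbb R^p$, and smooth functions $\chi_c\ge0$ supported in their open cubes $c$, with $\sum_c\chi_c=1$. Each $\chi_c$ is constant near $0$, and its first two derivatives have norm at most $p^C$.*

**Proof.** Let $h=1/(p+1)$, and translate the grid by $(a+\frac12)h\mathbf 1$ for $a=0,\dots,p$. Take a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[h/4,1-h/4]$, with $|\psi'|\le C/h$ and $|\psi''|\le C/h^2$. For a cube $c$ with lowest vertex $o_c$, put $\psi_c(y)=\prod_l\psi(y_l-o_{c,l})$.

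Each of the $p$ coordinates of $y$ is within $h/4$ of a wall of at most one grid. Hence some $\psi_c(y)$ equals $1$, and $1\le\sum_c\psi_c\le p+1$. Set $\chi_c=\psi_c/\sum_{c'}\psi_{c'}$. The quotient rule gives the derivative bounds. The origin is at distance at least $h/2$ from all walls, so every $\psi_c$ is constant near it. ∎

Set
$$p=\lceil150\ln d\rceil,\qquad M=\left\lfloor\frac d{100p}\right\rfloor,\qquad D=d\kappa,\qquad\ell_k=\frac{2^k}{5\sqrt d}.$$
Let $K\le C\Lambda$ be the least integer with $\sqrt d\,\ell_K\ge4D$. For $0\le k\le K$, let $\mathcal P_k$ be the cubes of Lemma 2 scaled by $\ell_k$, with the functions $\chi_c$ scaled accordingly. Let $\mathcal P_{K+1}=\{\mathbb R^p\}$, with $\chi=1$.

Define a random field on $\mathbb R^p$ by the locally finite sum
$$N(y)=\tau\sum_{k=0}^K\ell_k^2\sum_{c\in\mathcal P_k,\,c'\in\mathcal P_{k+1}}\xi_{c,c'}\chi_c(y)\chi_{c'}(y)+\tau\ell_0^2\sum_{c\in\mathcal P_0,\,0\notin c}\chi_c(y)\langle\xi_c,e_c(y)\rangle.\tag{2}$$
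Here $e_c(y)=(1,(y-o_c)/\ell_0)\in\mathbb R^{p+1}$, and the coefficients $\xi_{c,c'}\in\mathbb R$ and $\xi_c\in\mathbb R^{p+1}$ are independent standard Gaussians.

Let $G_1,\dots,G_M$ be $p\times d$ matrices with independent $\mathcal N(0,1/d)$ entries. Let $G$ be their vertical stack and $P$ the orthogonal projector onto $\ker G$. Let $G_{M+1},\dots,G_{M'}$ be projections onto $\lceil d/p\rceil$ sets of $p$ coordinates that cover every coordinate once or twice. Put $\lambda_j=\lambda$ for $j\le M$ and $\lambda_j=\gamma\lambda$ for $j>M$.

Independently, draw copies $N_1,\dots,N_{M'}$ of $N$ and a vector $b\sim\mathcal N(0,\beta^2I)$, where $\beta^2d=1.5\gamma\Delta$. Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[4,\infty)$. The instance is
$$g(x)=-\langle b,x\rangle+\sum_{j\le M'}\lambda_j\big(\|G_jx\|^2+N_j(G_jx)\big),$$
$$f(x)=\tfrac\gamma2\|x\|^2+\phi(\|x\|/D)\,g(x)+\tfrac18(\|x\|-D)_+^2.$$

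**Lemma 3.** *For a small absolute $\lambda\in(0,0.01]$, and $\tau=\Lambda^{-C_1}$ with a large absolute $C_1$, the following hold.*

*(a) $\mathbb E\sup_{\|x\|\le4D}\big(g(x)^2+\|\nabla g(x)\|^2\big)\le(d\kappa)^C$.*

*(b) On an event $\mathcal E$ of probability at least $0.99$, the singular values of $G$ lie in $[\frac12,\frac32]$, $f$ satisfies A1, $f(0)-f^*\le\Delta$, and*
$$\|P(\gamma x-b)\|^2\ge1.2\gamma\Delta\quad\Longrightarrow\quad f(x)-f^*\ge\Delta/2.\tag{3}$$

**Proof.** Consider the scalar coefficients whose cubes all meet the ball of radius $4D(1+\|G\|)$ in $\mathbb R^p$. There are at most $\exp(Cp(\Lambda+\|G\|))$ of them. Their largest absolute value $\Xi$ therefore satisfies $\mathbb E[\Xi^2\mid G]\le Cp(\Lambda+\|G\|)$.

Each point lies in at most $p+1$ cubes per level. On that ball, Lemma 2 thus gives
$$|N_j|\le\tau p^C\Xi\,\ell_K^2,\qquad\nabla N_j(0)=0,\qquad\|\nabla^2N_j\|\le\tau(K+1)p^C\Xi.$$
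These bounds and $\mathbb E\|b\|^2\le1.5d$ prove (a).

Let $\mathcal E$ be the event that the singular values of $G$ lie in $[\frac12,\frac32]$, $\|b\|^2\le2\gamma\Delta$, and $\Xi\le C\Lambda$. Since $Mp\le d/100$, the first condition fails with probability at most $2e^{-0.08d}$ (Davidson and Szarek, 2001, Theorem II.13). The other two fail with probability $O(1/d)$, by Chebyshev's inequality and a union bound.

Choose $C_1$ so that $|N_j|\le\ell_K^2$ and $\|\nabla^2N_j\|\le1$ on the ball whenever $\mathcal E$ holds. For $\|x\|\le4D$ we then have $0\preceq\nabla^2g\preceq10\lambda I$. Moreover $|g(0)|\le64\lambda D^2$ and $\|\nabla g(0)\|=\|b\|\le\sqrt{2d}\le\lambda D$. Hence $|g|\le C\lambda D^2$ and $\|\nabla g\|\le C\lambda D$ there. For small $\lambda$, the middle term of $f$ has Hessian norm at most $C\lambda\le1/8$.

That term is convex on $\|x\|\le2D$. The last term of $f$ is convex and $\frac14$-smooth, and has Hessian at least $I/8$ on $\|x\|\ge2D$. Since $\gamma\le1/2$, A1 follows.

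From $\nabla f(0)=-b$ we get $f(0)-f^*\le\|b\|^2/(2\gamma)\le\Delta$ and $\|x^*\|\le\|b\|/\gamma<D$. Apply $P$ to $\nabla f(x^*)=0$. The blocks $j\le M$ vanish, leaving
$$\|P(\gamma x^*-b)\|\le6\gamma\lambda\|x^*\|\le0.09\sqrt{\gamma\Delta}.$$
The hypothesis of (3) then gives $\gamma\|x-x^*\|\ge\sqrt{\gamma\Delta}$, and strong convexity gives its conclusion. ∎

### A.2 A Linear Gaussian Experiment

Values of $f$ at points of norm above $4D$ are known in advance, so we discard those points. Every other answer can be simulated from the corresponding answer for $g$. For a noisy query, multiply by $\phi$, add the known terms, and add independent noise to restore the variance.

Call what remains of $\{x+ru,x'+ru\}$, or of $\{x-ru,x'-ru\}$, a *group*. List all points in order as $z_1,\dots,z_Q$, group by group, padding with noisy queries at $0$. Record
$$Y_t=\begin{cases}\dfrac{g(z_t)-g(z_{t-1})}{\|z_t-z_{t-1}\|}+\nu_t\zeta_t&\text{if $z_t$ is the second point of a group,}\\[2mm] g(z_t)+\nu_t\zeta_t&\text{otherwise.}\end{cases}$$
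In the true run, $\nu_t=\nu$ for noisy queries and $\nu_t=0$ in groups.

A group is *isolated* if, for every $j$, no cube of $\mathcal P_0$ containing the $G_j$-image of one of its points contains $0$ or the image of a point listed before the group. The *modified run* also sets $\nu_t=\nu$ in groups that are not isolated. The two runs agree on the event $\mathcal I$ that all groups are isolated.

**Lemma 4.** $\Pr(\mathcal E\setminus\mathcal I)\le0.01$.

**Proof.** Condition on an instance in $\mathcal E$ and on the history before a smoothed query. The difference between a point of a new group and either $0$ or a point listed before that group has the form $v+su$, with $v,s$ fixed and $|s|\ge1$.

For both laws of $u$, an orthogonal projection onto $p$ dimensions has density at most $(d/2\pi)^{p/2}$. The singular values of $G_j$ are at least $1/2$, so $G_ju$ has density at most $(2d/\pi)^{p/2}$. Thus
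$$\Pr[\|G_j(v+su)\|_\infty<\ell_0]\le\big(\tfrac25\sqrt{2/\pi}\big)^p\le e^{-p}.$$
A union bound over at most $CdQ^2\le Cd^5$ choices finishes the proof. ∎

From now on we study the modified run. We fix all randomness of the algorithm and the simulation, including the directions, which is independent of the instance and of the $\zeta_t$. Then $z_t$ is a function of $Y_{<t}$, and $\nu_t$ is a function of $(G,Y_{<t})$.

Given $G$, only finitely many coefficients matter. Collect them and the $\zeta_t$ into a standard Gaussian vector $\eta$. The observations take the form
$$Y=m-Xb+A\eta,\tag{4}$$
where row $t$ of $(m,X,A)$ is determined by $(G,Y_{<t})$. By induction on $t$, the conditional law of $(b,\eta)$ given $(G,Y_{\le t})$ is the Gaussian law obtained by treating the realized rows as fixed.

**Lemma 5.** *The matrix $AA^\top$ is invertible, and the mutual information satisfies $I(G;Y)\le CQ\Lambda$.*

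**Proof.** We claim that $Y_t$ has variance at least $(d\kappa)^{-C}$ given $(G,b,Y_{<t})$. This is clear if $\nu_t=\nu$. Otherwise $z_t$ belongs to an isolated group.

If $z_t$ is a second point, choose $j>M$ with $\|G_j(z_t-z_{t-1})\|^2\ge\|z_t-z_{t-1}\|^2/d$. If it is a first point, choose any $j$. Take $c\in\mathcal P_0$ with $\chi_c(G_jz_t)\ge1/(p+1)$. By isolation, $0\notin c$, and the vector $\xi_c$ of $N_j$ appears in no equation before this group. Condition also on all other Gaussian variables, which can only lower the variance.

If $\xi_c$ has not appeared at all, then $\langle\xi_c,e_c(G_jz_t)\rangle$ has variance at least $1$. Otherwise $z_t$ is a second point and $G_jz_{t-1}\in c$. The variance is then the squared distance from $e_c(G_jz_t)$ to the line spanned by $e_c(G_jz_{t-1})$. Both vectors have first coordinate $1$ and squared norm at most $p+1$, so this is at least
$$\frac{\|G_j(z_t-z_{t-1})\|^2}{(p+1)\ell_0^2}.$$
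Multiply by $(\lambda_j\tau\ell_0^2\chi_c(G_jz_t))^2$ and, for a second point, divide by $\|z_t-z_{t-1}\|^2\le64D^2$. This proves the claim, which also shows that the rows of $A$ are linearly independent.

Given $(G,Y_{<t})$, the variable $Y_t$ is therefore Gaussian with variance at least $(d\kappa)^{-C}$. Lemma 3(a) gives $\mathbb EY_t^2\le(d\kappa)^C$. Gaussians maximize differential entropy $\mathsf h$ at fixed variance, so
$$I(G;Y)\le\sum_t\big[\mathsf h(Y_t)-\mathsf h(Y_t\mid G,Y_{<t})\big]\le CQ\Lambda.\qquad∎$$

### A.3 Few Flat Directions Are Found

**Lemma 6.** *There are orthogonal projectors $\Pi_1,\dots,\Pi_M$ on $\mathbb R^d$, determined by $(G,Y)$, such that*
$$\|\Pi_j(z_s-z_t)\|\le\sqrt d\,\|G_j(z_s-z_t)\|\quad\text{for all }j\le M\text{ and all }s,t.\tag{5}$$
*The average $\bar k$ of the numbers $k_j=\dim\ker\Pi_j$ satisfies $\mathbb E\bar k\le CQ\Lambda/d$.*

**Proof.** Start with $W_j=\{0\}$. While some difference $v=z_s-z_t$ has $\operatorname{dist}(v,W_j)>\sqrt d\|G_jv\|$, enlarge $W_j$ by the first such $v$. Let $\Pi_j$ project onto the final $W_j^\perp$. Then (5) holds.

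Suppose first that the points are fixed independently of $G$. If $k_j\ge k$, there are differences $v_1,\dots,v_k$ with
$$\sqrt d\|G_jv_l\|<\rho_l:=\operatorname{dist}\big(v_l,\operatorname{span}(v_1,\dots,v_{l-1})\big)\quad\text{for all }l.$$
Fix such a sequence with all $\rho_l>0$. Given $G_jv_1,\dots,G_jv_{l-1}$, the vector $\sqrt d\,G_jv_l/\rho_l$ is a shifted standard Gaussian in $\mathbb R^p$. It lies in the unit ball with probability at most $0.69^p$. There are at most $d^4$ differences, so
$$\Pr[k_j\ge k]\le(d^4\,0.69^p)^k\le e^{-pk/3}.$$
By independence of the blocks, $\mathbb E\exp(\frac p6\sum_jk_j)\le(1-e^{-p/6})^{-M}\le e$.

This bound holds under the product of the marginal laws of $G$ and $Y$. The Donsker–Varadhan inequality states that $\mathbb E\Phi\le I(G;Y)+\ln\mathbb E_{\rm product}\,e^\Phi$ for bounded $\Phi$. It gives $\frac{pM}6\mathbb E\bar k\le I(G;Y)+1$. Now use Lemma 5 and $pM\ge d/200$. ∎

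### A.4 The Field Can Imitate the Linear Term

Let $\bar\Pi=\frac1M\sum_j\Pi_j$. Let $J=X^\top(AA^\top)^{-1}X$ be the Fisher information for $b$ in (4).

**Lemma 7.** *On $\mathcal I$, $\operatorname{tr}(\bar\Pi J\bar\Pi)\le\Lambda^CQd$.*

**Proof.** If $AH=X\bar\Pi$, then
$$\bar\Pi J\bar\Pi=H^\top A^\top(AA^\top)^{-1}AH\preceq H^\top H.$$
It suffices to find such an $H$ with $\|H\|_F^2\le\Lambda^CQd$.

The rows of $H$ assign a vector in $\mathbb R^d$ to each entry of $\eta$. Substitute these vectors for the scalar coefficients in $\sum_j\lambda_jN_j(G_jx)$. The resulting map must equal $\bar\Pi z_t$ at every point of a group. At a noisy point, the row of $\zeta_t$ can absorb any residual. We assign zero to the blocks $j>M$, and make each block $j\le M$ reproduce $\Pi_jz_t/M$.

Fix $j\le M$ and write $y_t=G_jz_t$. For a cube $c$ of level at most $K$ that contains some $y_t$, let $v_c=\Pi_jz_s$, where $s$ is the earliest index with $y_s\in c$. At level $K+1$ put $v_c=0$. By (5) and the choice of $K$,
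$$\|\Pi_jz_t-v_c\|\le\sqrt{dp}\,\ell_k\quad\text{whenever }y_t\in c\in\mathcal P_k.\tag{6}$$
Each level is a partition of unity, so the following sum telescopes:
$$\sum_{k=0}^K\ \sum_{c\in\mathcal P_k,\,c'\in\mathcal P_{k+1}}\chi_c(y_t)\chi_{c'}(y_t)(v_c-v_{c'})=\sum_{c\in\mathcal P_0}\chi_c(y_t)v_c.\tag{7}$$
Assign $(v_c-v_{c'})/(M\lambda\tau\ell_k^2)$ to $\xi_{c,c'}$ if $c\cap c'$ contains some $y_t$, and zero otherwise. There are at most $Q(p+1)^2$ such pairs per level. For each of them, (6) gives $\|v_c-v_{c'}\|\le3\sqrt{dp}\,\ell_k$.

Next suppose that $c\in\mathcal P_0$ contains the images $y_{t-1}\ne y_t$ of both points of a group. By isolation, $c$ contains neither $0$ nor an image from another group. Define the affine map
$$\alpha_c(y)=\frac{\langle y-y_{t-1},\,y_t-y_{t-1}\rangle}{\|y_t-y_{t-1}\|^2}\,\Pi_j(z_t-z_{t-1}),$$
and put $\alpha_c=0$ for all other cubes. By (5), the linear part of $\alpha_c$ has Frobenius norm at most $\sqrt d$. Its coefficient matrix with respect to $e_c$ therefore has Frobenius norm at most $\sqrt{d(p+1)}\,\ell_0$. Assign this matrix, divided by $M\lambda\tau\ell_0^2$, to $\xi_c$. At most $Q(p+1)$ cubes are involved.

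By (7), block $j$ now contributes
$$\frac1M\sum_{c\in\mathcal P_0}\chi_c(y_t)\big(v_c+\alpha_c(y_t)\big)$$
at $z_t$. If $z_t$ lies in a group, isolation implies that each $v_c$ in this sum comes from that group. Hence $v_c+\alpha_c(y_t)=\Pi_jz_t$. This remains true when the group's two images coincide, by (5).

If $z_t$ is noisy, the contribution is within $2\sqrt{dp}\,\ell_0/M$ of $\Pi_jz_t/M$. Assign to $\zeta_t$ the residual summed over blocks, divided by $\nu$.

Now $AH=X\bar\Pi$, where the rows for divided differences follow by linearity. Finally,
$$\|H\|_F^2\le\frac{CQp^3d}{M\lambda^2\tau^2}\sum_{k\ge0}\ell_k^{-2}+\frac{4Qdp\,\ell_0^2}{\nu^2}\le\Lambda^CQd,$$
because $\sum_k\ell_k^{-2}\le34d$, $M\ge d/(200p)$ and $\nu^2=1/d$. ∎

### A.5 Completion of the Proof

Choose $C_0$ large. By (1), Lemma 6 and Markov's inequality, $\bar k\le d/100$ with probability at least $0.99$. On $\mathcal I$, (1) and Lemma 7 give
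$$\beta^2\operatorname{tr}(\bar\Pi J\bar\Pi)\le1.5\gamma\Delta\,\Lambda^CQ\le d/100.$$
Both events are determined by $(G,Y)$. Suppose that they hold.

Since $0\preceq\bar\Pi\preceq I$ and $\operatorname{tr}(I-\bar\Pi)=\bar k$, at most $2\bar k$ eigenvalues of $\bar\Pi$ are below $1/2$. Intersect the span of the other eigenvectors with $\ker G$, and let $P'$ project onto this intersection. Then $\operatorname{tr}P'\ge0.97d$, $P'\preceq P$ and $P'\preceq4\bar\Pi^2$.

Given $(G,Y)$, the vector $b$ is Gaussian with covariance $\Sigma=\beta^2(I+\beta^2J)^{-1}$. We have $\beta^2(I-\beta^2J)\preceq\Sigma\preceq\beta^2I$, so
$$\operatorname{tr}(P\Sigma P)\ge\operatorname{tr}(P'\Sigma)\ge\beta^2(0.97d-0.04d)\ge0.9\beta^2d.$$

The output $\hat x$ is determined by $Y$. By Anderson's inequality, shifting a centered Gaussian cannot increase the probability of a centered ball. Chebyshev's inequality then gives
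$$\Pr\big[\|P(\gamma\hat x-b)\|^2<0.8\beta^2d\ \big|\ G,Y\big]\le\frac{2\beta^4d}{(0.1\beta^2d)^2}=\frac{200}d.$$
Note that $0.8\beta^2d=1.2\gamma\Delta$.

Average over the randomness that we fixed, and apply Lemmas 3 and 4. With probability at least $0.97-200/d\ge0.9$, the instance lies in $\mathcal E$, the true and modified runs agree, and (3) applies to $\hat x$. Some fixed instance in $\mathcal E$ therefore has the stated failure probability. ∎

## Appendix B. Proof of Theorem 2

With $\phi$ as in Appendix A.1, take all components equal to one of
$$f_\pm(x)=\tfrac{L+\gamma}4\|x\|^2\pm cL\mu\,x_1\,\phi(16\|x\|/\mu).$$
For a small absolute $c$, the second term has Hessian norm at most $L/4\le(L-\gamma)/2$ and absolute value at most $L\mu^2$. So A1 holds and the initial gap is at most $L\mu^2$.

Since $\|\nabla f_\pm(0)\|=cL\mu$, both minima are at most $-c^2L\mu^2/2$. Also $f_++f_-\ge0$. At every point, the two gaps therefore sum to at least $c^2L\mu^2$.

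The functions agree outside the ball of radius $\mu/4$. A Gaussian-displaced point enters this ball with probability at most $\Pr[\|u\|\le1/4]\le2^{-d}$. For a spherical direction, the relevant cap has measure at most $4^{-(d-1)}\le2^{-d}$. Coupled runs on $f_+$ and $f_-$ thus have the same output with probability at least $1/2$. One of them has expected gap at least $c^2L\mu^2/4$. ∎

## Appendix C. Proofs for the Algorithm

**Proof of Lemma 1.** Write $\nabla=\nabla F_i(x)$ and $e=q(u)-\langle\nabla,u\rangle$. Gaussian integration by parts gives $\mathbb E[eu]=0$.

The noise-free part $e_0(u)$ of $e$ is odd, and $\|\nabla e_0(u)\|\le L\mu(1+\|u\|)$. The Gaussian $L^4$ Poincaré inequality (Pisier, 1986) states that a mean-zero function of $u\sim\mathcal N(0,I/d)$ satisfies $\mathbb Ee_0^4\le Cd^{-2}\,\mathbb E\|\nabla e_0\|^4$. The noise in $q(u)$ has standard deviation at most $L\mu/\sqrt d$. Hence
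$$(\mathbb Ee^4)^{1/2}\le CL^2\mu^2/d.$$

Let $U$ have rows $u_1,\dots,u_{4d}$. Then $a-\nabla=U^\dagger(e_1,\dots,e_{4d})^\top$. Proposition 10.4 of Halko et al. (2011) gives $\Pr[\|U^\dagger\|\ge2t]\le t^{-(3d+1)}$ for $t\ge1$, so $\mathbb E\|U^\dagger\|^4\le C$. By Cauchy–Schwarz, $\mathbb E\|a-\nabla\|^2\le CL^2\mu^2$.

Given $a$, the $d$ terms of step 3 are independent copies of $(e+\langle\nabla-a,u\rangle)u$. Each has mean $(\nabla-a)/d$ and second moment at most $C(L^2\mu^2+\|\nabla-a\|^2)/d$. Both claims follow. ∎

**Proof of Theorem 3.** Each $F_i$ satisfies A1, and $0\le F-f\le L\mu^2/2$. Let $x_F$ minimize $F$. Put $E(x)=F(x)-F(x_F)$, and let $\sigma^2=CL^2\mu^2/B$ bound the mean squared error of $\hat g_i$.

Whatever vectors $a_i$ are stored, $v$ is conditionally unbiased for $\nabla F(x)$. Lemma 1 and co-coercivity of each $F_i$ give
$$\mathbb E\|v-\nabla F(x)\|^2\le3\sigma^2+4L\,\mathbb E\big[F(w)-F(x)-\langle\nabla F(x),w-x\rangle\big].\tag{8}$$
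The new iterates satisfy $y^+-x=\theta(z^+-z)$. Smoothness and Young's inequality yield
$$\begin{aligned}F(y^+)&\le F(x)+\theta\langle v,z^+-z\rangle+\tfrac{5L\theta^2}2\|z^+-z\|^2+\tfrac1{8L}\|v-\nabla F(x)\|^2\\&=F(x)+\theta\langle v,x_F-z\rangle+\tfrac{5L\theta^2}2\big(\|z-x_F\|^2-\|z^+-x_F\|^2\big)+\tfrac1{8L}\|v-\nabla F(x)\|^2.\end{aligned}$$
Take expectations, and use (8), convexity, and the identity
$$\theta(x_F-z)=\theta(x_F-x)+\tfrac12(w-x)+(\tfrac12-\theta)(y-x).$$
This gives
$$\mathbb EE(y^+)\le\mathbb E\Big[(\tfrac12-\theta)E(y)+\tfrac12E(w)+\tfrac{5L\theta^2}2\big(\|z-x_F\|^2-\|z^+-x_F\|^2\big)\Big]+\tfrac{3\sigma^2}{8L}.$$

Sum over the $T=nS$ steps. After the first epoch, $nE(w)$ is at most the sum of $E(y)$ over the preceding epoch. Also $\|x_0-x_F\|^2\le2E(x_0)/\gamma$ and $\kappa\theta^2\le n$. Therefore
$$\theta\sum_{t=1}^T\mathbb EE(y_t)\le6nE(x_0)+\frac{3T\sigma^2}{8L}.$$
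Dividing by $\theta T\ge24n$ and returning from $F$ to $f$, we obtain
$$\mathbb Ef(\hat x)-f^*\le\tfrac14[f(x_0)-f^*]+CL\mu^2\Big(1+\frac1{B\theta}\Big).$$

The cost is $20ndSB\le1000Bd(n+\sqrt{n\kappa})$. Take $B=\lfloor\mathcal C/(1000d(n+\sqrt{n\kappa}))\rfloor$. If $\theta=1/2$, then $1/(B\theta)\le2$. Otherwise $n<\kappa$ and $1/(B\theta)\le4000d\kappa/\mathcal C$. ∎

## Appendix D. Proofs of the Corollaries

**Proof of Corollary 2.** Theorem 3 gives the upper bound. For the lower bound, note that $k$ successive runs of a ZOOD algorithm with floor $\delta$ leave expected gap at most $\delta+4^{-k}\Delta$, where $\Delta$ bounds the initial gap.

Take $k=2$, $Q=2\mathcal C$ and $\Delta=\Lambda^{-C_0}d\kappa L\mu^2/Q$. Theorem 1 gives $\delta+\Delta/16\ge0.45\Delta$, so $\delta=\tilde\Omega(L\mu^2d\kappa/\mathcal C)$. This suffices when $\mathcal C\le d\kappa$.

For smoothed queries alone, take a constant $k$ with $4^{-k}\le c_1/2$. For large $d_0$ we have $k\mathcal C\le2^{d-1}$, and Theorem 2 gives $\delta\ge c_1L\mu^2/2$. ∎

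**Proof of Corollary 3.** (a) Start at $0$. At stage $s$, AdaptRdct-C applies the solver to $f+\frac{\gamma_s}2\|\cdot\|^2$, starting from the previous output. We take $\gamma_s=2^{1-s}L$. If every stage satisfies ZOOD with floor $\delta$, Theorem 1 of Gu et al. bounds the expected error after $S$ stages by
$$\delta+4^{-S}[f(0)-f^*]+\tfrac92\,2^{-S}LR^2\le\delta+5\cdot2^{-S}LR^2.$$
Take $S=\lceil\log_2(10\bar\kappa)\rceil$. Stage $s$ satisfies A1 with smoothness $2L$ and condition number $2^s$. By Theorem 3, it attains floor $\epsilon/2$ at cost
$$O\big(nd+d\sqrt{n2^s}+d\,2^sL\mu^2/\epsilon\big).$$
Summing over $s\le S$ proves (a).

(b) Apply Theorem 1 with $\Delta=4\epsilon$ and $\gamma=8\epsilon/R^2$, so that $\kappa=\bar\kappa/8\ge2$. The hard instance has $\|x^*\|^2\le2\Delta/\gamma=R^2$ and hence satisfies A2. Under (1), the expected error on it is at least $1.8\epsilon$. ∎
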